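# Noisy ℓ⁰-Sparse Subspace Clustering at Every Affinity Below One

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy $\ell^0$-Sparse Subspace Clustering (noisy $\ell^0$-SSC) represents each data point by $\ell^0$-penalized least squares over the other points. Under the semi-random model, Yang and Li (2022) analyzed its subspace detection property (SDP) for normalized affinity $\kappa<d^{-1/2}$, where $d$ is the subspace dimension. We prove that SDP holds for every fixed $\kappa<1$, and even when $1-\kappa^2$ is as small as a constant times $(\log n)/d$, where $n$ is the number of points. Only $d+1$ points per subspace are needed. The regularization weight and the noise level may be as large as $n^{-O(1/(1-\kappa^2))}$, and this exponent is optimal in the worst case up to a constant factor. For every fixed $\kappa\in(0,1)$ we also give data on which the $\ell^1$-penalized method fails for all weights while noisy $\ell^0$-SSC succeeds. Our guarantee yields exact clustering after a merging step, and it survives random projection to dimension $O(d)$.

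## 1 Introduction

Subspace clustering groups points that lie near a union of low-dimensional subspaces. Sparse Subspace Clustering (SSC) (Elhamifar and Vidal, 2013) writes each point as a combination of the others with small $\ell^1$-norm, while $\ell^0$-SSC (Yang et al., 2016) minimizes the number of points used. The standard criterion of correctness is the subspace detection property (SDP), which asks that each point select only points of its own subspace.

The difficulty of the problem is measured by the normalized affinity $\kappa\in[0,1]$. It equals $0$ for orthogonal subspaces and $1$ for identical ones. Soltanolkotabi and Candès (2012) prove SDP for SSC when $\kappa\lesssim\sqrt{\log\rho}/\log n$, where $\rho$ is the number of points per dimension in a subspace. Wang and Xu (2016) and Soltanolkotabi et al. (2014) treat noisy data under similar conditions. So do Heckel and Bölcskei (2015) for thresholding and Tschannen and Bölcskei (2018) for matching pursuits. All of these conditions force $\kappa\to0$ as $n$ grows.

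Larger affinities have been reached for $K$-subspaces, which fits the subspaces directly. Wang et al. (2022) prove exact clustering of clean data for $\kappa\le1/2$. Liu et al. (2026) bound the fraction of points misclustered by its global minimizer for any $\kappa<1$, under small Gaussian noise and with at least of order $Kd$ points in each of $K$ subspaces.

On clean data, $\ell^0$-SSC satisfies SDP almost surely for any distinct subspaces of equal dimension (Yang et al., 2016). The closest work to ours, Yang and Li (2022), asks how much of this advantage remains under noise. Their semi-random theorem requires the unnormalized affinity to be below $1$, which excludes subspaces that share a line. In this paper we show that the whole range $\kappa<1$ remains available at inverse polynomial noise.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_0$ for the number of nonzero entries. A vector is $t$-sparse if it has at most $t$ nonzero entries. $P_H$ is the orthogonal projection onto a subspace $H$, and $\mathbb S^{r-1}$ is the unit sphere of $\mathbb R^r$. The letters $c,C$ denote positive absolute constants, which may change from line to line unless they carry a subscript.

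### 1.2 Contributions

First, we prove SDP for noisy $\ell^0$-SSC under the affinity condition in the last row of Table 1 (Theorem 3.2). The subspaces may intersect and may have different dimensions and sample sizes. For densely sampled subspaces, we also prove SDP at constant affinity with a noise level that is inverse polynomial in $d$ alone (Theorem 3.6).

**Table 1.** Affinity conditions under the semi-random model with common dimension $d$.

| Method | Normalized affinity | Noise | Guarantee |
|---|---|---|---|
| SSC, noisy SSC | $O(\sqrt{\log\rho}/\log n)$ | random | SDP |
| Thresholding, matching pursuits | $O(1/\log n)$ | Gaussian | no false connections |
| $K$-subspaces (Wang et al., 2022) | $\le1/2$ | none | exact clustering |
| Noisy $\ell^0$-SSC (Yang and Li, 2022) | $<d^{-1/2}$ | fixed, $<1/d$ | SDP (see Remark 3.3) |
| **Theorem 3.6** (dense sampling) | $\le c$ | arbitrary, $c(\log n/d)^{3/2}$ | SDP |
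| **Theorem 3.2** | $\kappa^2\le1-C(\log n)/d$ | fixed, $n^{-C/(1-\kappa^2)}$ | SDP and exact clustering |

Second, we show that the exponent $1/(1-\kappa^2)$ is necessary (Theorem 3.7). We also separate the $\ell^0$ and $\ell^1$ penalties on a common data set (Proposition 3.8), whereas Yang and Li compare sufficient conditions.

Third, we show that the guarantee is preserved when the data are projected to dimension $O(d)$ (Theorem 4.1).

As in Yang and Li (2022), the results concern global minimizers, and we make no claim about computing them efficiently. At small affinity, the convex and greedy methods above are known to tolerate much more Gaussian noise than our theorems allow.

## 2 Problem Setup

The clean data $Y=[y_1,\dots,y_n]\in\mathbb R^{D\times n}$ lie in $K\ge2$ subspaces $S_1,\dots,S_K$. The subspace $S_k$ has dimension $d_k$, orthonormal basis $U^{(k)}$, and $n_k\ge d_k+1$ points. Let $d=\max_kd_k$. We observe $X=Y+N$, where each column of $N$ has norm at most $\delta$. Unless stated otherwise, $N$ is fixed. Random noise independent of $Y$ is then covered by conditioning.

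For each $i$, noisy $\ell^0$-SSC solves

$$\min_{\beta\in\mathbb R^n,\ \beta_i=0}\ L(\beta)=\|x_i-X\beta\|^2+\lambda\|\beta\|_0.\tag{1}$$

A point $j\ne i$ is *internal* if it is drawn from the same subspace as $y_i$, and *external* otherwise.

**Definition 2.1** (Subspace detection property). SDP holds for $x_i$ if every optimal solution to (1) is nonzero and supported on internal points.

When $i$ is fixed, we write $y=y_i$ and let $A$ and $Z$ be the matrices of clean internal and external points. We split $\beta=(\alpha,\gamma)$ so that $Y\beta=A\alpha+Z\gamma$, and define

$$L_0(\beta)=\|y-Y\beta\|^2+\lambda\|\beta\|_0,\qquad F=\min_\alpha L_0(\alpha,0),\qquad R=\sqrt{F+\lambda}.$$

## 3 Analysis for Noisy ℓ⁰-SSC

We use three models.

- **Deterministic model:** the clean points are fixed and have norms in $[1/2,1]$.
- **Semi-random model:** the subspaces are fixed, and a point of $S_k$ is $y_j=U^{(k)}a_j$. The $a_j$ are independent and uniform on $\mathbb S^{d_k-1}$.
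- **Distorted semi-random model:** instead $y_j=V^{(k)}a_j$, where $V^{(k)}\in\mathbb R^{D\times d_k}$ has range $S_k$ and singular values in $[1/2,1]$. This includes the semi-random model.

### 3.1 Noisy ℓ⁰-SSC: Deterministic Analysis

Yang and Li require $y$ to be far from every low-dimensional span that involves an external point. There are exponentially many such spans, so this is very restrictive. We ask instead for a margin in the objective.

**Theorem 3.1** (SDP from a margin in the objective). *Under the deterministic model, fix $i$ and suppose $R\le1/4$. Suppose that $t_0\ge1$ and $\Gamma\ge1$ satisfy the following.*

*(i) $L_0(\beta)\ge F+\lambda/2$ whenever $1\le\|\gamma\|_0\le t_0$.*

*(ii) $F$ is attained by some $\alpha$ with $\|\alpha\|_1\le\Gamma$. Moreover, $\|\beta\|_1\le\Gamma(1+\|y-Y\beta\|/R)$ whenever $1\le\|\gamma\|_0\le t_0$ and $\lambda\|\beta\|_0\le F+\lambda/2$.*

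*(iii) $L(\beta)>F+\lambda/2$ whenever $\|\gamma\|_0>t_0$.*

*If $\delta\le\lambda/(100\,\Gamma R)$, then $\min L\le F+\lambda/8$ and SDP holds for $x_i$.*

### 3.2 Noisy ℓ⁰-SSC: Randomized Analysis

**Definition 3.1** (Affinity and separation). The affinity of two subspaces is $\operatorname{aff}(S_k,S_l)=\|U^{(k)\top}U^{(l)}\|_F$. The separation of the model is

$$q=\min_{k\ne l}\|(I-P_{S_k})V^{(l)}\|_F^2 .$$

Under the semi-random model, $q=\min_{k\ne l}\big(\min\{d_k,d_l\}-\operatorname{aff}(S_k,S_l)^2\big)$. If all dimensions equal $d$, then $q=(1-\kappa^2)d$, where $\kappa=\max_{k\ne l}\operatorname{aff}(S_k,S_l)/\sqrt d$.

The following is our main result.

**Theorem 3.2** (SDP at every affinity below one). *There is an absolute constant $C_0$ with the following property. Under the distorted semi-random model, suppose*

$$q\ge C_0\log n,\qquad 0<\lambda\le n^{-C_0d/q},\qquad\delta\le n^{-11}\sqrt\lambda .$$

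*Then with probability at least $1-1/n$, both statements below hold for all $i$.*

*(a) SDP holds for $x_i$.*

*(b) If $y_i$ is drawn from $S_k$, and $H_i$ is the span of the columns of $X$ selected by any optimal solution to (1), then $\|P_{H_i}-P_{S_k}\|_F^2\le q/16$.*

The proof views the optimal value of the internal problem as a function of the target $y$. When $\lambda$ is small, this function has a small Lipschitz constant. External points shift the target in random directions, and concentration of measure shows that such a shift gains less than it costs. We never need to locate the optimal support or estimate the optimal value precisely.

**Remark 3.3** (Comparison in terms of subspace affinity). Theorem 3.6 of Yang and Li (2022) assumes $\operatorname{aff}<\sigma_{\min}'^2/(r_0-1)\le1$ and $\delta<1/d$, where $r_0$ bounds the support size. As stated in the arXiv version, its conditions on $\lambda$ also conflict. The condition $1<r_0\le\lfloor1/\lambda\rfloor$ gives $\lambda\le1/2$, while the lower bound on $\lambda$ gives $\sqrt{1-\lambda}<1/d$. We do not use that theorem. Theorem 3.2 allows $\operatorname{aff}^2$ up to $d-C_0\log n$, against the maximum possible value $d$, and it assumes nothing about the optimal solution.

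**Remark 3.4** (Exact clustering). SDP alone allows a cluster to split into several components. Part (b) resolves this, because $\|P_{S_k}-P_{S_l}\|_F^2\ge2q$ for $k\ne l$. Hence $\|P_{H_i}-P_{H_j}\|_F$ is at most $\sqrt q/2$ within a cluster and at least $(\sqrt2-\frac12)\sqrt q$ across clusters. Single linkage into $K$ groups therefore recovers the partition exactly. Merging estimated subspaces in this way follows Wang, Wang and Singh (2016).

**Remark 3.5** (The noise must be fixed). Theorem 3.2 is false for noise chosen after seeing $Y$. Suppose $d_l+1\le d_k/2$ and $y_i\in S_k$. Any $d_l+1$ points of $S_l$ are linearly dependent, so adding $\delta y_i$ to one of them puts $y_i$ in their span, however small $\delta>0$ is.

Yang and Li emphasize the regime $n=e^{d^\tau}$ with $\tau\in(0.5,0.9)$. There it is preferable to have a noise bound in terms of $d$.

**Theorem 3.6** (SDP under dense sampling). *There are absolute constants $c_2,c_3>0$ with the following property. Under the semi-random model with common dimension $d$, suppose $n_k\ge d\sqrt n+1$ for all $k$, and*

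$$\log n\le c_3d,\qquad\kappa\le c_3,\qquad\lambda=c_2\frac{\log n}d,\qquad\delta\le c_3\lambda^{3/2}.$$

*Then with probability at least $1-1/n$, SDP holds for all points, simultaneously for all noise matrices of level $\delta$.*

For $n=e^{d^\tau}$, this allows affinity $c_3\sqrt d$ instead of $1$. It allows noise of order $d^{-3(1-\tau)/2}\ge d^{-3/4}$ instead of $1/d$.

### 3.3 Optimality and Comparison with the ℓ¹ Penalty

**Theorem 3.7** (The exponent $d/q$ is necessary). *There are absolute constants $C_4,c_4>0$ with the following property. Let $d\ge C_4$, $1\le q_0\le c_4d$ and $d^{C_4}\le K\le e^{c_4d}$ be integers, and let $\delta\in[0,1]$. Then there is a semi-random model with $d_k=d$, $n_k=d+1$ and $q_0\le q\le2q_0$, together with a fixed noise matrix of level $\delta$, for which the following holds with probability at least $1-1/d$. SDP fails for $x_1$ for every $\lambda>0$ such that*

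$$\lambda+\delta^2\ge n^{-c_4d/q_0}.$$

Thus, in the worst case over arrangements, the largest admissible weight and the largest tolerable noise are both $n^{-\Theta(d/q)}$. The construction uses many subspaces, and we do not claim that Theorem 3.2 is optimal for bounded $K$.

**Proposition 3.8** (The $\ell^1$ penalty fails where the $\ell^0$ penalty succeeds). *Fix $\kappa\in(0,1)$. Take $K=\lceil d^{80/\kappa^2}\rceil$, $n_k=d^2$ and no noise. Let $U^{(k)}=(\sqrt\kappa\,\mathbf e_0+\sqrt{1-\kappa}\,\mathbf e_k)\otimes I_d$, where $\mathbf e_0,\dots,\mathbf e_K$ are orthonormal. Under the semi-random model, with probability tending to one as $d\to\infty$:*

*(a) the point most correlated with $x_1$ is external;*

*(b) for every $\lambda>0$, every nonzero minimizer of $\|x_1-X\beta\|^2+\lambda\|\beta\|_1$ subject to $\beta_1=0$ uses an external point.*

By (a), thresholding and matching pursuits err at their first selection. These subspaces have normalized affinity $\kappa$, so Theorem 3.2 applies to them with $\lambda$ and $\delta$ inverse polynomial in $d$.

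## 4 Noisy ℓ⁰-SSC on Dimensionality Reduced Data

Noisy-DR-$\ell^0$-SSC (Yang and Li, 2022) solves (1) with $X$ replaced by $\Pi X$, where $\Pi\in\mathbb R^{D'\times D}$.

**Theorem 4.1** (SDP after projection to dimension $O(d)$). *Under the semi-random model, suppose $q\ge4C_0\log n$, $0<\lambda\le n^{-4C_0d/q}$ and $\delta\le n^{-11}\sqrt\lambda$. Let $\Pi$ be independent of the data, with independent $\mathcal N(0,9/(16D'))$ entries and $D'\ge Cd$. Then with probability at least $1-2/n$, SDP holds for all columns of $\Pi X$, and the merging step of Remark 3.4 recovers the partition.*

The dimension $D'$ does not depend on $n$, $K$ or the affinity. The count-sketch guarantee of Yang and Li uses a dimension quadratic in the rank of $Y$. The conditions of Heckel et al. (2017) for SSC need $D'\gtrsim d\log^2n/\log\rho$.

## 5 Conclusion

Noisy $\ell^0$-SSC satisfies SDP at every fixed normalized affinity below one, with inverse polynomial noise and as few as $d+1$ points per subspace. The exponent of the noise level is optimal in the worst case, and the $\ell^1$-penalized method has no such guarantee. It remains open to find the best noise level for a bounded number of subspaces, and to prove a similar result for an efficient solver of (1).

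# Appendix

## A Proofs

### A.1 Standard Facts

Let $\theta$ be uniform on $\mathbb S^{r-1}$.

**(F1) Concentration.** A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $z$ with probability at most $e^{-z^2/(2\Lambda^2)}$. A $\Lambda$-Lipschitz function of $\theta$ deviates from its mean by $z$ with probability at most $2e^{-crz^2/\Lambda^2}$. Also, $\Pr[|\theta_1|\ge z]\le2e^{-rz^2/2}$.

**(F2) Small balls** (Dasgupta and Gupta, 2003, Lemma 2.2). If $\dim G=m$, $1\le m<r$ and $s=r-m$, then

$$\Pr[\|P_G\theta\|^2\le x]\le(xr/m)^{m/2}(r/s)^{s/2}\le\min\{(erx)^{m/2},\ x^{m/2}(er)^{s/2}\}.$$

**(F3) Caps.** For $0\le h\le1/2$, we have $\Pr[\theta_1\ge h]\ge ce^{-4rh^2}$. To see this, write $\theta=g/\|g\|$ and intersect the independent events $g_1\ge2h\sqrt r$ and $\sum_{j\ge2}g_j^2\le2r$.

**(F4) The $\varepsilon$-net theorem** (Haussler and Welzl, 1987; Blumer et al., 1989). Draw $M\ge\max\{8/\varepsilon,r+1\}$ i.i.d. points in $\mathbb R^r$. They meet every half-space of probability at least $\varepsilon$, except with probability at most $2(2eM/(r+1))^{r+1}2^{-\varepsilon M/2}$.

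**(F5) Talagrand's comparison theorem** (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). Suppose a centered process on $T\subset\mathbb R^r$ satisfies $\|W_v-W_{v'}\|_{\psi_2}\le\Lambda\|v-v'\|$. Then with probability at least $1-2e^{-z^2}$,

$$\sup_{v,v'\in T}|W_v-W_{v'}|\le C\Lambda\Big(\mathbb E\sup_{v\in T}\langle g,v\rangle+z\operatorname{diam}T\Big),$$

where $g$ is standard Gaussian.

### A.2 Proof of Theorem 3.1

Put $\varepsilon=\delta\Gamma$. Then $\varepsilon R\le\lambda/100$, $\varepsilon\le R/100$ and $\varepsilon^2\le\lambda/10^4$. For any $\beta$, the clean and noisy residual norms differ by at most $\delta(1+\|\beta\|_1)$. Applying this to the vector $\alpha$ in (ii) gives

$$\min L\le F+4\varepsilon R+4\varepsilon^2\le F+\lambda/8.$$

Let $\beta$ be optimal. It is nonzero, since $L(0)\ge(1/2-\delta)^2>R^2$. By (iii), $\|\gamma\|_0\le t_0$.

Suppose $\gamma\ne0$. Let $w$ and $w'\le R$ be the clean and noisy residual norms. By (ii), $w\le w'+2\varepsilon+\varepsilon w/R$. This gives first $w\le2R$ and then $w\le w'+4\varepsilon$. Hence

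$$L_0(\beta)\le L(\beta)+8\varepsilon R+16\varepsilon^2<F+\lambda/2,$$

which contradicts (i). ∎

### A.3 Lemmas for the Randomized Analysis

Throughout this subsection $q\ge C\log n$ with $C$ large. Since $n>d\ge q$, all three numbers exceed any prescribed constant.

Fix $i$, with $y_i$ drawn from $S=S_k$. Write $p=d_k\ge q$, $V=V^{(k)}$, $y=Va$, $P=P_S$, $Q=I-P$ and $\rho=(n_k-1)/p\ge1$. For a set $I$ of internal indices, $H_I$ is the span of the corresponding clean points. Almost surely, any $p$ internal points form a basis of $S$. There are at most $(e\rho)^p$ sets $I$ with $|I|\le p$. Define

$$e_s=\min_{\|\alpha\|_0\le s}\|y-A\alpha\|,\qquad\text{so that}\qquad F=\min_{0\le s\le p}(e_s^2+\lambda s)\le\lambda p .$$

Write $a_j=g_j/\|g_j\|$ with independent standard Gaussian vectors $g_j$. Let $\Xi$ be the matrix $Z$ with column $j$ multiplied by $\|g_j\|$. Its columns are independent Gaussian vectors with covariance at most the identity.

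By (F1), the event $\mathcal E=\{\max_j\|g_j\|\le2\sqrt d\}$ fails with probability at most $ne^{-d/2}$. The conclusions below are asserted on $\mathcal E$. We count its failure probability separately and never condition on it.

Let $G\subset S$ be a fixed subspace of dimension $1\le m<p$. Then $\|P_Gy\|\ge\frac12\|P_{V^\top G}\,a\|$, so (F2) gives

$$\Pr[\|P_Gy\|^2\le x]\le(11nx)^{m/2}.\tag{2}$$

The first lemma shows that a sparse combination of external points has a substantial component outside $S$. Let $c_0=1/250$.

**Lemma A.1** (Restricted singular values). *Let $\Psi$ have at most $n$ columns $M_jg_j$, where the $M_j$ are fixed, $\|M_j\|\le1$ and $\|M_j\|_F^2\ge q$. Except with probability $qe^{-q/2}$, for all $1\le t\le q/2$ and all $t$-sparse $\gamma$,*

$$\|\Psi\gamma\|^2\ge c_0\,q\,n^{-8t/q}\|\gamma\|^2 .$$

*Proof.* Fix $t$ and put $\varepsilon=e^{-2}n^{-4t/q}$. For a fixed unit vector $\gamma$, the covariance of $\Psi\gamma$ has eigenvalues $\sigma_j\in[0,1]$ with sum at least $q$. Markov's inequality for $\exp(-\|\Psi\gamma\|^2/(2\varepsilon^2))$ and concavity of the logarithm give

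$$\Pr[\|\Psi\gamma\|^2\le\varepsilon^2q]\le e^{q/2}\prod_j(1+\sigma_j\varepsilon^{-2})^{-1/2}\le e^{q/2}(1+\varepsilon^{-2})^{-q/2}\le e^{q/2}\varepsilon^q.$$

For each support of size $t$, take an $\varepsilon/(4\sqrt d)$-net of the unit sphere with at most $(12\sqrt d/\varepsilon)^t\le(n/\varepsilon)^t$ points. The union bound over all these nets costs

$$n^{2t}e^{q/2}\varepsilon^{q-t}\le n^{2t}e^{q/2}\varepsilon^{q/2}=e^{-q/2}.$$

On $\mathcal E$, any $t$ columns of $\Psi$ form a matrix of norm at most $2\sqrt{dt}$. Hence $\|\Psi\gamma\|\ge\varepsilon\sqrt q/2$ for every $t$-sparse unit vector. Finally, $1/(4e^4)\ge c_0$. ∎

The next lemma bounds the coefficients of a representation in terms of the best approximation error.

**Lemma A.2** (Size of the coefficients). *Except with probability $n^{-3}$, the following holds for all $s\le p$. The minimum defining $e_s$ is attained with $\|\alpha\|_1\le n^6$, and every $s$-sparse $\alpha$ satisfies*

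$$e_s\|\alpha\|_1\le n^6\|y-A\alpha\|\qquad\text{and}\qquad e_s\|\alpha\|_1\le n^6\|A\alpha\|.\tag{3}$$

*Proof.* Let $G$ be the matrix of the internal vectors $g_j$. Given $a$, the vector $h=G^\top a$ is standard Gaussian and independent of $G'=(I-aa^\top)G$.

For $1\le s\le p$, let $u_s$ minimize $\|G'u\|$ over $s$-sparse unit vectors, and let $\sigma_s$ be the minimum. We choose $u_s$ as a function of $G'$, so $\langle h,u_s\rangle$ is standard Gaussian. Except with probability $pn^{-4}$, we therefore have $|\langle h,u_s\rangle|\ge n^{-4}$ for all $s$. The identity

$$a-Gu_s/\langle h,u_s\rangle=-G'u_s/\langle h,u_s\rangle\tag{4}$$

then gives $e_s\le n^4\sigma_s$.

For an $s$-sparse $\alpha$, put $u_j=\alpha_j/\|g_j\|$. On $\mathcal E$,

$$2\|y-A\alpha\|\ge\|a-Gu\|\ge\|G'u\|\ge\sigma_s\|\alpha\|_1/(2d).$$

This proves the first inequality in (3). The second follows by multiplying $\alpha$ by a scalar that tends to infinity.

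If $s<p$, then $e_s>0$ almost surely, so (3) bounds the norm of every minimizer. If $s=p$, then $\sigma_p=0$ because $G'$ has rank at most $p-1$. In that case (4) is an exact representation, with $\|\alpha\|_1\le2dn^4$. ∎

For an integer $1\le m\le p$, a weight $\mu>0$ and $u\in S$, define the value function

$$\Phi_\mu(u)=\min_{p-m\le|I|\le p}\Big(|I|+\frac{\operatorname{dist}(u,H_I)^2}{\mu}\Big).$$

It takes values in $[0,p]$ and is nondecreasing along rays. It also satisfies $\Phi_\mu(\tau u)=\Phi_{\mu/\tau^2}(u)$ and $\Phi_\lambda(y)\ge F/\lambda$. The covering step in the next proof is a version of the inradius bound used by Soltanolkotabi and Candès (2012).

**Lemma A.3** (Regularity of the value function). *There is an absolute constant $C_1\ge1$ with the following property. Let $b\ge C_1\max\{1,m/\log(e\rho)\}$. Except with probability $e^{-p}$ over $A$, for all $\mu>0$, $B\ge1$ and $u,u'\in S$,*

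$$|\Phi_\mu(u)-\Phi_\mu(u')|\le2\sqrt{b/\mu}\,\|u-u'\|,\qquad\Phi_\mu(u)\le\Phi_{B\mu}(u)+b\log B.\tag{5}$$

*Proof.* We first show that, for all $u$ and $\mu$, every minimizing set $I$ satisfies

$$\operatorname{dist}(u,H_I)^2\le b\mu.\tag{6}$$

Since $\Phi_\mu\le p$, the left side is at most $m\mu$. This proves (6) when $\rho\le\rho_0$, for any given constant $\rho_0$.

Now let $\rho>\rho_0$. Fix $I$ with $r=p-|I|\in[1,m]$, and condition on $(a_j)_{j\in I}$. For internal $j\notin I$, let $a_j^\perp$ be the component of $a_j$ orthogonal to these vectors. The directions $\theta_j=a_j^\perp/\|a_j^\perp\|$ are i.i.d. uniform on a copy of $\mathbb S^{r-1}$. Their number lies between $\rho p/2$ and $\rho p$.

Put $h^2=\min\{1/4,\log\rho/(8r)\}$. By (F3), each cap $\{\theta:\langle\theta,v\rangle\ge h\}$, with $v$ a unit vector of this copy, has probability at least $c/\sqrt\rho$. By (F4), the $\theta_j$ meet all these caps, for all $I$, except with probability

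$$(e\rho)^p\cdot2(2e\rho)^{p+1}e^{-cp\sqrt\rho}\le e^{-p},$$

provided $\rho_0$ is large.

Let $I$ be a minimizing set, with residual $\zeta=u-P_{H_I}u$. If $|I|=p$, then $\zeta=0$. Otherwise, $V^\top\zeta$ is orthogonal to $(a_j)_{j\in I}$ and has norm at least $\|\zeta\|/2$. Also, $\operatorname{dist}(y_j,H_I)\le\|a_j^\perp\|$. Adding a suitable $j$ to $I$ thus lowers the squared residual by

$$\frac{\langle\zeta,y_j\rangle^2}{\operatorname{dist}(y_j,H_I)^2}\ge\langle V^\top\zeta,\theta_j\rangle^2\ge\frac{h^2\|\zeta\|^2}4 .$$

By minimality, this decrease is at most $\mu$. So $\|\zeta\|^2\le\mu\max\{16,32m/\log\rho\}$, which proves (6).

Reusing a minimizing set and applying (6) gives

$$\Phi_\mu(u')\le\Phi_\mu(u)+2\sqrt{b/\mu}\,\|u-u'\|+\|u-u'\|^2/\mu,\qquad\Phi_\mu(u)\le\Phi_{B\mu}(u)+b(B-1).$$

Split the segment $[u,u']$ into $J$ equal parts and the factor $B$ into $J$ equal factors. Summing and letting $J\to\infty$ gives (5). ∎

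The key lemma shows that shifting the target by external points gains little. Its symmetrization is a Gaussian analogue of an argument of Schechtman (2006).

**Lemma A.4** (Stability under external shifts). *Fix $A$ such that (5) holds with $b\le c_0q/(1280\log n)$. Fix $1\le t\le q/2$ and $0<\mu\le n^{-8}$. Except with probability $n^{-10t}$ over $y$ and $\Xi$, every $t$-sparse $\gamma$ satisfies*

$$\Phi_\mu(y)\le\Phi_\mu(y-P\Xi\gamma)+\pi(\gamma)+\frac t4,\qquad\text{where }\pi(\gamma)=\frac{c_0q\|\gamma\|^2}\mu .$$

*Proof.* The function $f(u)=\Phi_\mu(Vu)$ on $\mathbb R^p$ is $\Lambda$-Lipschitz with $\Lambda=2\sqrt{b/\mu}$. Draw an independent radius $\tau$ so that $\tau a$ is uniform on the shell $\Omega=\{1\le\|u\|\le1+n^{-2}\}$.

*A fixed vector.* Fix $\gamma$ with $0<\|\gamma\|\le n\sqrt\mu\le n^{-3}$, and put $z=t/8+\pi(\gamma)$. The vector $v=V^+P\Xi\gamma$ is centered Gaussian, independent of $\tau a$, and has covariance at most $4\|\gamma\|^2I$. It has the law of $v'-v''$, where $v',v''$ are i.i.d. centered Gaussian with covariance at most $2\|\gamma\|^2I$. Substituting $u=\tau a+v''$ gives

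$$\Pr[f(\tau a)-f(\tau a-v)>z]\le\Pr[\|v''\|>1/n]+\frac1{\operatorname{vol}\Omega}\int_{\|u\|\le1+2/n}\Pr[f(u-v'')-f(u-v')>z]\,du .$$

The first term is at most $e^{-n^3}$ by (F1). The ball of integration has volume at most $e^2n^2\operatorname{vol}\Omega$.

For fixed $u$, the variable $f(u-v'')-f(u-v')$ has mean zero, and it is a $2\Lambda\|\gamma\|$-Lipschitz function of a standard Gaussian vector. Since $z^2\ge t\pi(\gamma)/2$, (F1) bounds the integrand by

$$\exp\Big(-\frac{z^2\mu}{32b\|\gamma\|^2}\Big)\le\exp\Big(-\frac{c_0qt}{64b}\Big)\le n^{-20t}.$$

The total probability is therefore at most $n^{-17t}$.

*All vectors.* For each support of size $t$, take an $n^{-4}\sqrt\mu$-net of the ball of radius $n\sqrt\mu$. Together these nets have at most $n^t(3n^5)^t\le n^{7t}$ points. On $\mathcal E$, moving $\gamma$ to the nearest net point changes $\Phi_\mu(\tau y-P\Xi\gamma)$ by at most $4n^{-2}$, and it changes $\pi(\gamma)$ by at most $n^{-2}$. So except with probability $n^{-10t}$,

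$$\Phi_\mu(\tau y)\le\Phi_\mu(\tau y-P\Xi\gamma)+\pi(\gamma)+t/8+5n^{-2}\tag{7}$$

for all $t$-sparse $\gamma$ with $\|\gamma\|\le n\sqrt\mu$.

*Removing $\tau$.* If $\pi(\gamma)>p$, the lemma is trivial because $0\le\Phi_\mu\le p$. Otherwise $\|\gamma\|^2\le n\mu$, and (7) applies to $\tau\gamma$. We have $\Phi_\mu(y)\le\Phi_\mu(\tau y)$ and $\pi(\tau\gamma)\le\pi(\gamma)+3/n$. By the second inequality in (5),

$$\Phi_\mu(\tau(y-P\Xi\gamma))\le\Phi_\mu(y-P\Xi\gamma)+2b\log\tau\le\Phi_\mu(y-P\Xi\gamma)+2/n .$$

The errors add up to at most $10/n\le t/8$. ∎

### A.4 Proof of Theorem 3.2

Fix $i$. Put $c_1=c_0/(2560\,C_1)$ and

$$t_0=\lfloor q/2\rfloor,\qquad m=\Big\lceil\frac{c_1q\log(e\rho)}{\log n}\Big\rceil,\qquad b=\frac{c_0q}{1280\log n}.$$

We take $C_0\ge16/c_1$ sufficiently large. Since $1\le\log(e\rho)\le\log n$, we have $m+4\le q/16$. Also,

$$C_1\max\{1,m/\log(e\rho)\}\le C_1(1+c_1q/\log n)\le b,$$

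so Lemma A.3 applies. Note that $\lambda\le n^{-C_0}$ and $\sqrt\lambda\le R\le\sqrt{\lambda n}\le1/4$.

By (2), applied to the orthogonal complements of the $H_I$ in $S$,

$$\Pr[e_{p-m}^2\le\sqrt\lambda]\le(e\rho)^p(11n\sqrt\lambda)^{m/2}\le(e\rho)^p\lambda^{m/8}\le(e\rho)^{p-C_0c_1d/8}\le e^{-d}.$$

We may therefore assume that

$$e_{p-m}>\lambda^{1/4}.\tag{8}$$

We also assume $\mathcal E$ and the conclusions of Lemmas A.1–A.4. Lemma A.1 is applied to $\Psi=Q\Xi$. Lemma A.4 is applied for each $t\le t_0$ with the weight $\mu_t=\lambda n^{8t/q}\le\lambda n^4$. After rescaling the columns, Lemma A.1 gives

$$\|\gamma\|_1\le n^3\|QZ\gamma\|\qquad\text{for all $t_0$-sparse }\gamma.\tag{9}$$

We now verify the conditions of Theorem 3.1. For (i) and (ii), it suffices to consider $\beta$ with $s=\|\alpha\|_0$ and $t=\|\gamma\|_0\in[1,t_0]$ such that $\lambda(s+t)\le F+\lambda/2$. In particular, $s+t\le p$. Let $w=\|y-Y\beta\|$. Since $w\ge\|QZ\gamma\|$, (9) gives

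$$\|\gamma\|_1\le n^3w,\qquad\|y-A\alpha\|\le2n^3w.\tag{10}$$

**Condition (i).** We may assume $w\le R$. Then (10) gives $e_s\le2n^3\sqrt{\lambda n}\le\lambda^{1/4}$, so $s>p-m$ by (8). The support of $\alpha$ is thus admissible in the definition of $\Phi$.

Write $Z\gamma=\Xi\tilde\gamma$ and $\mu=\mu_t\ge\lambda$. Applying Lemma A.1, Lemma A.4 and (5) in turn, we obtain

$$\begin{aligned}
\frac{L_0(\beta)}\lambda&=t+s+\frac{\|y-P\Xi\tilde\gamma-A\alpha\|^2}\lambda+\frac{\|Q\Xi\tilde\gamma\|^2}\lambda\\
&\ge t+\Phi_\mu(y-P\Xi\tilde\gamma)+\frac{c_0q\|\tilde\gamma\|^2}\mu\\
&\ge\frac{3t}4+\Phi_\mu(y)\\
&\ge\frac{3t}4+\Phi_\lambda(y)-\frac{8bt\log n}q\ \ge\ \frac F\lambda+\frac t2 .
\end{aligned}$$

**Condition (ii).** We have $e_s^2\ge F-\lambda s\ge\lambda/2$. By (3) and (10),

$$\|\beta\|_1\le4n^9w/\sqrt\lambda\le n^{10}w/R.$$

Together with the first assertion of Lemma A.2, this gives (ii) with $\Gamma=n^{10}$. The assumption $\delta\le n^{-11}\sqrt\lambda$ implies $\delta\le\lambda/(100\,\Gamma R)$.

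**Condition (iii).** This step uses only (9) and the randomness of $y$. Condition on all points other than $y$, and suppose (9) holds. Since $N$ is fixed, all columns of $X$ other than $x_i$ are now fixed.

A vector with $L(\beta)\le F+\lambda/2$ has at most $p$ nonzero entries. Fix a support $T$ with $|T|\le p$ that contains a set $E$ of $t_0$ external indices. Let $H$ be a $p$-dimensional subspace containing the points $x_j$, $j\in T$. For $\gamma$ supported on $E$, (9) gives

$$\|QX\gamma\|\ge(n^{-3}-\delta)\|\gamma\|_1\ge n^{-4}\|X\gamma\|.$$

The points $x_j$, $j\in E$, are therefore linearly independent, and the restriction of $Q$ to $H$ has at least $t_0$ singular values of size at least $n^{-4}$.

Because $\dim H=\dim S$, the restriction of $I-P_H$ to $S$ has the same singular values, namely the sines of the principal angles. So there is a $t_0$-dimensional subspace $G\subset S$ with $\operatorname{dist}(u,H)\ge n^{-4}\|P_Gu\|$ for all $u\in S$.

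If some $\beta$ supported on $T$ has $L(\beta)\le F+\lambda/2$, then $\operatorname{dist}(y,H)\le R+\delta\le2\sqrt{\lambda n}$. By (2), this has probability at most

$$(44n^{10}\lambda)^{t_0/2}\le\lambda^{t_0/4}\le n^{-C_0d/12}.$$

There are at most $n^d$ supports $T$, so (iii) fails with probability at most $n^{-d}$.

All the failure probabilities add up to at most $n^{-2}$. Theorem 3.1 and a union bound over $i$ prove part (a).

**Part (b).** Let $\beta=(\alpha,0)$ be optimal, with $s$ nonzero entries and clean residual norm $w$. By Theorem 3.1, $L(\beta)\le F+\lambda/8$, so $s\le p$.

Suppose $s\le p-m$. Then (8) and (3) give $w>\lambda^{1/4}$ and $\|\alpha\|_1\le n^6\lambda^{-1/4}w$. The noisy residual norm is then at least $w-\delta(1+\|\alpha\|_1)\ge w/2>R$, which is impossible. Thus $s>p-m$.

Next, $e_{s-1}^2\ge F-\lambda(s-1)\ge7\lambda/8$. Choose any $s-1$ of the selected indices. By the second inequality in (3), every $\alpha'$ supported on them satisfies

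$$\|N\alpha'\|\le\delta\|\alpha'\|_1\le2n^{-5}\|A\alpha'\|.$$

The corresponding noisy points therefore span an $(s-1)$-dimensional subspace of $H_i$ whose unit vectors lie within $1/n$ of $S$. It follows that $\operatorname{tr}(P_{H_i}P)\ge s-2$, and

$$\|P_{H_i}-P\|_F^2\le s+p-2(s-2)\le m+4\le q/16 .\qquad∎$$

### A.5 Proof of Theorem 3.6

We choose $c_2$ first and then take $c_3$ sufficiently small. Fix $i$, and apply Lemma A.3 with $m=p=d$ and $b=2C_1d/\log n$. Then $F=\lambda\Phi_\lambda(y)$ and $b\lambda=2C_1c_2$. The empty set shows that $\Phi_{1/b}(y)\le b$. So (5) gives

$$F\le b\lambda\big(1+\log(1/(b\lambda))\big)\le1/32$$

for a small absolute constant $c_2$. Hence $R\le1/4$. Put $t_0=\lfloor1/\lambda\rfloor\le d/4$. Condition (iii) of Theorem 3.1 is then immediate for every $N$.

Apply Lemma A.1, with $d/2$ in place of $q$, both to $Q\Xi$ and to the matrix of all rescaled clean points. With the absolute constant $\sigma=(c_0e^{-16/c_2}/8)^{1/2}$, all $t_0$-sparse vectors satisfy

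$$\|QZ\gamma\|\ge\sigma\|\gamma\|,\qquad\|Y\beta\|\ge\sigma\|\beta\|.$$

The second inequality gives $\|\beta\|_1\le(1+\|y-Y\beta\|)/(\sigma\sqrt\lambda)$. So condition (ii) holds with $\Gamma=2/(\sigma\sqrt\lambda)$, and $\delta\le c_3\lambda^{3/2}$ is small enough.

It remains to prove (i). Let $z_j$ be the columns of $Z$. By (F1), except with probability $n^{-3}$, all of them satisfy

$$\|Pz_j\|\le\nu:=\kappa+C\sqrt{\log n/d},\qquad|\langle y,z_j\rangle|\le C\nu\sqrt{\log n/d}.$$

By rotation invariance we may write $A=O^\top A_0$, where $O$ is an independent Haar orthogonal map of $S$. Then $\Phi_\lambda(u)=f(Ou)$, where $f$ is the value function of $A_0$. Property (5) is rotation invariant, so $f$ is $\Lambda$-Lipschitz with $\Lambda=2\sqrt{b/\lambda}$. Condition on $y$, $Z$ and $A_0$.

For $v\in S$, let $v^\perp=v-\langle v,y\rangle y$ and $\psi(v)=(y-v^\perp)/\|y-v^\perp\|$. The map $\psi$ is $1$-Lipschitz because $\|y-v^\perp\|\ge1$. Monotonicity along rays gives

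$$\Phi_\lambda(y)-\Phi_\lambda(y-v)\le W_v+\Lambda|\langle y,v\rangle|,\qquad W_v=f(Oy)-f(O\psi(v)).$$

We bound the increments of $W$ as in Schechtman (2006). Let $u=\psi(v)$ and $u'=\psi(v')$, and condition on $O(u+u')$. Then $O(u-u')$ is uniform on a sphere of radius $\|u-u'\|$ in the orthogonal complement. The difference $f(Ou)-f(Ou')$ is an odd $\Lambda$-Lipschitz function of this vector. By (F1),

$$\|W_v-W_{v'}\|_{\psi_2}\le C\Lambda\|v-v'\|/\sqrt d.$$

Apply (F5) to $T=r\operatorname{conv}\{\pm Pz_j\}$, using $W_0=0$. This set has Gaussian width at most $Cr\nu\sqrt{\log n}$ and diameter at most $2r\nu$. Except with probability $n^{-4}$, all $\gamma$ with $\|\gamma\|_1\le r$ then satisfy

$$\Phi_\lambda(y)-\Phi_\lambda(y-PZ\gamma)\le C\Lambda r\nu\sqrt{\log n/d}\le Cr\nu/\sqrt\lambda .$$

Use this for $r=j\sqrt\lambda/\sigma$ with $j=1,\dots,n$. For small $c_3$, the right side is at most $j/5$.

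Now let $t=\|\gamma\|_0\in[1,t_0]$ and $x=\sigma\|\gamma\|_1/\sqrt\lambda$, so that $\|QZ\gamma\|^2/\lambda\ge x^2/t$. If $x>n$, then $L_0(\beta)/\lambda\ge t+n\ge t+F/\lambda$. If $x\le n$, then

$$\frac{L_0(\beta)}\lambda\ge t+\Phi_\lambda(y-PZ\gamma)+\frac{x^2}t\ge\frac F\lambda+t-\frac{x+1}5+\frac{x^2}t\ge\frac F\lambda+t-\frac15-\frac t{100}.$$

This proves (i). None of the events used depends on $N$, and their total failure probability is at most $n^{-2}$. Theorem 3.1 and a union bound over $i$ finish the proof. ∎

### A.6 Proof of Theorem 3.7

Let $D=d+2q_0$, and draw $S_1,\dots,S_K\subset\mathbb R^D$ independently and uniformly. Add to $y_1\in S_1$ a vector of norm $\delta$ in $S_1^\perp$, chosen as a function of $S_1$. Leave the other points clean.

*Separation.* We have $d-\operatorname{aff}(S_k,S_l)^2=2q_0-\|P_{S_k^\perp}P_{S_l^\perp}\|_F^2$. For a fixed unit vector $u$, (F1) gives $\|P_{S_k^\perp}u\|\le1/3$ except with probability $2e^{-cD}$. Apply this to a $1/2$-net of the unit sphere of $S_l^\perp$, of size at most $5^{2q_0}$, and to all pairs $k\ne l$. If $c_4$ is small, then $\|P_{S_k^\perp}P_{S_l^\perp}\|\le2/3$ for all pairs, except with probability $e^{-cd}$. In that case $q_0\le q\le2q_0$.

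*Internal approximation.* By (F2) and a union bound over at most $d^s$ supports of each size $s$, except with probability $\sum_{s\ge1}d^{-2s}\le2d^{-2}$,

$$e_s^2>d^{-8s/(d-s)}\qquad(1\le s<d).\tag{11}$$

*External approximation.* Let $E_s$ be the smallest error in approximating $x_1/\|x_1\|$ by $s$ external points. We claim that, except with probability $d^{-2}$,

$$E_s^2\le K^{-s/(160(D-s))}\qquad(1\le s\le d).\tag{12}$$

Take one point from each of $S_2,\dots,S_K$. These points are i.i.d. uniform on $\mathbb S^{D-1}$ and independent of $x_1$. Form $d$ disjoint blocks of $M=\lfloor(K-1)/d\rfloor\ge\sqrt K$ of them.

First let $s\le0.9D$, and choose one point greedily from each block in turn. Put $h^2=\log M/(8D)$. By (F3), each step multiplies the squared residual by at most $1-h^2$, except with probability $e^{-c\sqrt M}$. Hence $E_s^2\le M^{-s/(8D)}$, which implies (12).

Now let $s>0.9D$. Put $m=D-s$ and $x=M^{-s/(2m)}$. Consider the $M^s$ selections of one point from each of the first $s$ blocks. Call a selection *good* if its squared residual is at most $x$. That squared residual has law $\mathrm{Beta}(m/2,s/2)$.

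If $G$ is the distribution function of $\mathrm{Beta}(m/2,r/2)$ with $r\ge2$, then $G(u)/u^{m/2}$ is nonincreasing on $(0,\infty)$, as its density shows. So a selection is good with probability $\varpi\ge x^{m/2}=M^{-s/4}$.

Suppose two selections share exactly $j\le s/2$ points. The squared residual after these common points is $U\sim\mathrm{Beta}((D-j)/2,j/2)$, with $U=1$ if $j=0$. The two final squared residuals equal $U$ times independent $\mathrm{Beta}(m/2,(s-j)/2)$ variables. If $G$ is their distribution function, then $G(x)\le G(x/U)\le U^{-m/2}G(x)$. Therefore

$$\frac{\Pr[\text{both are good}]}{\varpi^2}=\frac{\mathbb E\,G(x/U)^2}{(\mathbb E\,G(x/U))^2}\le\mathbb E\,U^{-m}=\prod_{l=1}^m\frac{D/2-l}{(D-j)/2-l}\le e^{j/3}\le2^j.$$

Here we used $m\le0.1D$ and $(D-j)/2-l\ge0.15D$. For $j>s/2$, the same ratio is at most $1/\varpi$.

The overlap $J$ of two random selections is $\mathrm{Bin}(s,1/M)$. By Chebyshev's inequality, the probability that no selection is good is at most

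$$\mathbb E\,2^J-1+\varpi^{-1}\Pr[J>s/2]\le e^{s/M}-1+2^sM^{-s/4}\le3d/M .$$

A union bound over $s$ proves (12) when $C_4$ is large.

*Comparison.* Let $s_1=d-q_0$. A vector supported on $s\ge1$ internal points has objective at least $\delta^2+e_s^2+\lambda s$.

If $s\le s_1$, then $D-s\le3(d-s)$. So (11) and (12) give $E_s<e_s$ once $C_4\ge3840$. External points then achieve the strictly smaller value $(1+\delta^2)E_s^2+\lambda s$.

If $s>s_1$, the internal objective is at least $\delta^2+\lambda+\lambda s_1$. External points achieve at most $2E_{s_1}^2+\lambda s_1$. Since $n\le K^2$,

$$2E_{s_1}^2\le2K^{-(d-q_0)/(480q_0)}<n^{-c_4d/q_0}\le\lambda+\delta^2.$$

In both cases the internal vector is not optimal, so SDP fails.

The separation bound, (11) and (12) hold together with probability at least $1-4d^{-2}$. By Fubini's theorem, they hold with at least this conditional probability for some fixed choice of the subspaces. ∎

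### A.7 Proof of Proposition 3.8

Let $\tau=3\sqrt{\log d/d}$. By (F1), $\|A^\top y\|_\infty\le\tau$ with probability tending to one.

An external point satisfies $Pz_j=\kappa U^{(1)}a_j$. Put $h^2=\log K/(8d)$, so that $\kappa h>\tau$. By (F3) and (F4), with probability tending to one the external vectors $a_j$ meet every cap $\{\theta:\langle\theta,v\rangle\ge h\}$ with $\|v\|=1$. Hence

$$\|Z^\top u\|_\infty>\tau\|u\|\qquad\text{for all nonzero }u\in S_1.\tag{13}$$

Taking $u=y$ proves (a).

For (b), suppose $(\alpha,0)\ne0$ is optimal, and let $\zeta=y-A\alpha$. The optimality conditions are

$$\|A^\top\zeta\|_\infty\le\lambda/2,\qquad\|Z^\top\zeta\|_\infty\le\lambda/2,\qquad\langle A\alpha,\zeta\rangle=\lambda\|\alpha\|_1/2 .$$

The first and third show that $\zeta\ne y$ is the projection of $y$ onto $\mathcal K=\{u\in S_1:\|A^\top u\|_\infty\le\lambda/2\}$. Put $\omega=\lambda/(2\tau)$. Then $\omega y\in\mathcal K$, and $\omega<1$ because $y\notin\mathcal K$. So $\|y-\zeta\|\le1-\omega$, which gives $\|\zeta\|\ge\omega$. Now (13) yields $\|Z^\top\zeta\|_\infty>\lambda/2$, a contradiction. ∎

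### A.8 Proof of Theorem 4.1

Consider the subspaces $S_k+S_l$ and the lines spanned by the columns of $N$. There are at most $2n^2$ of them, each of dimension at most $2d$. On any one of them,

$$\tfrac12\|u\|\le\|\Pi u\|\le\|u\|$$

except with probability $2e^{-cD'}$, by the singular value bounds for Gaussian matrices (Vershynin, 2018, Theorem 4.6.1). Since $D'\ge Cd$ and $d\ge\log n$, this holds on all of them with probability at least $1-1/n$.

Fix such a $\Pi$. The projected data follow the distorted semi-random model with $V^{(k)}=\Pi U^{(k)}$, and their noise is fixed and of level at most $\delta$. For $u\in S_l$ we have $\operatorname{dist}(\Pi u,\Pi S_k)\ge\frac12\operatorname{dist}(u,S_k)$. Squaring and summing over the columns of $U^{(l)}$ shows that the new separation is at least $q/4$. Theorem 3.2 and Remark 3.4 now apply. ∎
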